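# Probabilistic $k^m$-anonymity Revisited: Hierarchical Anonymization with a Sample Size Independent of the Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued dataset is $\sigma$-$k^m$-anonymous if, with probability at least $\sigma$, an adversary who learns up to $m$ items of an individual finds at least $k$ matching records. Acs, Achara and Castelluccia achieve this guarantee against a uniform adversary in $O(m^2|D||I|\varepsilon^{-2}\ln(1/\varepsilon))$ steps, where $D$ is the dataset, $I$ is the universe of items, and $\varepsilon=1-\sigma$. Their output has no utility guarantee.

In this paper, we remove the factor $|I|$ and one factor $1/\varepsilon$, and we add a utility guarantee. Given a generalization hierarchy and $\varepsilon\le 1/2$, our algorithm needs $O(m^2|D|\varepsilon^{-1}\ln(m/\varepsilon))$ expected unit-cost steps beyond reading its input. With probability at least $1-\varepsilon$, its output is $\sigma$-$k^m$-anonymous, and no $(1-\varepsilon/2)$-$k^m$-anonymous cut of the hierarchy is strictly finer or has a smaller maximum error. The algorithm also handles any adversary whose knowledge can be sampled. With such access, and under mild conditions on the parameters, we prove that its number of samples per itemset size is optimal up to a constant factor.

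## I. INTRODUCTION

Many datasets assign a set of items to each individual, such as the places the person has been to or the products the person has bought. A few of these items are often enough to single out a record [2]. The model of $k^m$-anonymity [3] counters this threat by requiring that each combination of at most $m$ items which occurs at all occurs in at least $k$ records. It is usually enforced by generalization, that is, by replacing items with groups of items. However, the number of combinations to be checked grows exponentially with $m$.

Acs, Achara and Castelluccia [1] avoid this growth by protecting a random combination with probability $\sigma=1-\varepsilon$. Their algorithm samples itemsets, merges groups of items whenever a sample has too few matching records, and then restarts the sampling. They bound the size of one test by $O(\varepsilon^{-2}\ln(1/\varepsilon))$ samples [1, Theorem 1]. Their main result [1, Theorem 4] bounds one run of the algorithm by

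$$O\big(m^2|D||I|\,\varepsilon^{-2}\ln(1/\varepsilon)\big) \tag{1}$$

steps when the adversary's knowledge is uniformly distributed. The factor $|I|$ pays for the restarts. It is 1303 for their location data, and it can be far larger for purchases or search queries. Moreover, as they point out, the output need not be close to optimal. This matters because anonymity alone can be obtained by merging all items.

We show that one collection of samples can guide the whole anonymization, and that its size need not grow with $|I|$. Our algorithm starts from the coarsest generalization and refines it. It halts as soon as a refinement is neither clearly safe nor clearly unsafe. Until then, it makes the same decisions as an algorithm which knows the true probabilities, so the samples only have to be accurate on one fixed sequence of tests.

**Contributions:** Let $\varepsilon\le1/2$, let $\delta$ be the allowed failure probability, and let $\eta\in(0,1]$ be a slack parameter. Put $\sigma'=1-(1-\eta)\varepsilon$.

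1) For any given hierarchy and any adversary, we find a $\sigma$-$k^m$-anonymous cut using
$$N=O\left(\frac{1}{\eta^2\varepsilon}\ln\frac{\min\{|I|,\,m/\varepsilon\}}{\delta}\right) \tag{2}$$
samples of each size. No $\sigma'$-$k^m$-anonymous cut is strictly finer or has a smaller maximum error (Theorem 2).

2) For the uniform adversary, $\eta=1/2$ and $\delta=\varepsilon$, the expected running time on a unit-cost RAM is
$$O\big(\|D\|+|I|+m^2|D|\,\varepsilon^{-1}\ln(m/\varepsilon)\big), \tag{3}$$
where $\|D\|$ is the total length of the records. The same time suffices under arbitrary generalization constraints if a chain of allowed generalizations is given. Optimality then holds along that chain (Theorem 3).

3) If the adversary's distribution is accessible only through samples, then (2) is tight in all five parameters, provided that $|I|\ge3m$, $\varepsilon\le1/4$ and $\delta\le1/8$ (Theorem 4). With the same access, approximating an additive error within a factor $\alpha$ can require $\Omega(|I|/\alpha)$ samples (Theorem 5).

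## II. RELATED WORK

Terrovitis et al. [3], [4] introduce $k^m$-anonymity and give algorithms whose worst-case cost is exponential in $m$. The probabilistic model is due to Acs et al. [1], whose work is the closest to ours. We are not aware of a later improvement of (1) for this model. Their algorithm relies on the Markov chain of [5]. Its mixing bound depends on a uniqueness parameter of the dataset, which (1) treats as a constant. We instead sample exactly with the coverage method of Karp, Luby and Madras [6]; see also [7]. We claim no novelty for this sampler.

Minimal generalizations go back to Samarati [8]. Top-down refinement is used by Fung et al. [9] for relational data, and by He and Naughton [10] for the $k$-anonymity of set-valued data. These algorithms check their privacy condition exactly, so they do not face the problem of reusing samples.

That problem is central to adaptive data analysis. We borrow the idea of reasoning about a few fixed transcripts from Dwork et al. [11] and Blum and Hardt [12]. The rule of halting between two thresholds comes from Bun et al. [13]. In our setting, a union bound over all cuts gives a sample size linear in $|I|$, and these ideas reduce the dependence to $\ln|I|$. We remove the remaining dependence by using the structure of itemsets, and we determine the optimal bound. Risk control along one fixed nested family is studied by Bates et al. [14], and corresponds statistically to the chain case of Theorem 3. The cuts of a hierarchy, in contrast, can be exponentially many and are not nested.

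Finally, Cohen [15] shows that an adversary who reasons about a minimal anonymization algorithm can sometimes undo generalizations. Such adversaries are outside the model of [1], and our guarantees do not cover them.

## III. MODEL

Let $I$ be a universe of at least two items. A dataset $D$ consists of $n=|D|$ non-empty records $D_1,\dots,D_n\subseteq I$, not necessarily distinct, and $\|D\|=\sum_u|D_u|$. We assume that $2\le k\le n$ and $1\le m\le\max_u|D_u|$. Let $\Omega_\ell$ be the set of $\ell$-itemsets contained in some record. For each $\ell\le m$, the adversary's knowledge is a random itemset $B_\ell\in\Omega_\ell$. The adversary is *uniform* if each $B_\ell$ is uniform on $\Omega_\ell$.

A *generalization* $R$ is a partition of $I$, and $R(i)$ is the block containing $i$. The released dataset replaces each item $i$ with $R(i)$. A record $D_u$ *matches* an itemset $x$ if $D_u\cap R(i)\ne\emptyset$ for all $i\in x$. The itemset is *exposed* if fewer than $k$ records match it. Let $X(R)$ be the set of exposed itemsets, and define the *risk* of $R$ by

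$$r(R)=\max_{\ell\le m}r_\ell(R),\qquad r_\ell(R)=\Pr[B_\ell\in X(R)].$$

**Definition 1 ($\sigma$-$k^m$-anonymity [1])** *A generalization $R$ is $\sigma$-$k^m$-anonymous if $r(R)\le\varepsilon$, where $\varepsilon=1-\sigma$.*

If $Q$ refines $R$, then $X(R)\subseteq X(Q)$, and hence $r(R)\le r(Q)$. The partition $\{I\}$ exposes nothing.

Throughout, $0<\varepsilon\le1/2$, as in [1, Theorem 1]. Also, $0<\delta\le1/2$ and $0<\eta\le1$. A *constraint* $\mathcal C$ is a set of allowed generalizations which contains $\{I\}$.

**Definition 2 ($\eta$-minimality)** *A generalization $R\in\mathcal C$ is $\eta$-minimal in $\mathcal C$ if each of its strict refinements in $\mathcal C$ has risk greater than $(1-\eta)\varepsilon$.*

We keep the failure probability $\delta$ of the algorithm separate from the risk, whereas [1] combines the two. A combined guarantee of $\sigma$ follows by running our algorithm with both set to $(1-\sigma)/2$. Running times refer to a RAM with unit-cost arithmetic and unit-cost uniform random choices.

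## IV. SAMPLING FOR ANONYMITY

We draw $N$ independent samples of each $B_\ell$, once and for all. Let $\hat r_\ell(R)$ be the fraction of the samples of size $\ell$ which lie in $X(R)$, and let $\hat r(R)=\max_\ell\hat r_\ell(R)$. The difficulty is that the generalizations which we test depend on these same samples.

### A. A sufficient number of samples

A *search* is a deterministic procedure which keeps a current generalization, initially $\{I\}$. It repeatedly proposes a strict refinement of the current generalization, and it ends after finitely many proposals. An accepted proposal becomes current. The search may depend on $D$ and on which proposals were accepted, but it has no other access to the samples.

Algorithm 1 makes the decisions for a search. It uses

$$\gamma=\eta\varepsilon/4,\qquad\theta=\varepsilon-2\gamma .$$

**Algorithm 1** Refinement with early halting

```
1: Draw N independent samples of B_ℓ for each ℓ = 1, ..., m
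2: R := {I}
3: while the search proposes a refinement Q of R do
4:     if r̂(Q) ≤ θ − γ then accept Q and set R := Q
5:     else if r̂(Q) > θ + γ then reject Q
6:     else return Q
7: return R
```

For the analysis, consider the *ideal run* of the search, which accepts $Q$ if $r(Q)\le\theta$ and rejects it otherwise. This run does not depend on the samples. For a proposal $Q$ which it rejects while $R$ is current, put $p_\ell(Q)=r_\ell(Q)-r_\ell(R)$. The *load* of the search is

$$\max_{\ell\le m}\ \sum_{Q\text{ rejected in the ideal run}}\min\{1,\ p_\ell(Q)/\varepsilon\}.$$

Accepted proposals do not contribute to the load. Their sets of exposed itemsets are nested, so one standard maximal inequality controls all of them.

**Lemma 1** *Let $A_1\subseteq\dots\subseteq A_t$ be fixed events with probabilities $p_j\le\varepsilon\le1/2$, and let $\hat p_j$ be their frequencies in $N$ independent samples. For $0<a\le\varepsilon$,*
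$$\Pr\Big[\max_j|\hat p_j-p_j|\ge a\Big]\le2e^{-Na^2/(8\varepsilon)}.$$

*Proof:* Reveal which samples lie in $A_1$, then which lie in $A_2$, and so on. A sample outside $A_j$ stays outside $A_{j+1}$ with conditional probability $(1-p_{j+1})/(1-p_j)$. Therefore

$$Z_j=1-\frac{1-\hat p_j}{1-p_j}=\frac{\hat p_j-p_j}{1-p_j}$$

is a martingale, and $|\hat p_j-p_j|\le|Z_j|$.

The variable $NZ_t$ is a sum of $N$ independent copies of $Y=(\mathbf 1_{A_t}-p_t)/(1-p_t)$. We have $E[Y]=0$, $|Y|\le1$ and $E[Y^2]=p_t/(1-p_t)\le2\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $E[e^{\pm\lambda Y}]\le e^{2\varepsilon\lambda^2}$ for $0\le\lambda\le1$. For either sign, Doob's inequality for the submartingale $e^{\pm\lambda NZ_j}$ gives

$$\Pr\Big[\max_j(\pm Z_j)\ge a\Big]\le e^{N(2\varepsilon\lambda^2-\lambda a)}.$$

Taking $\lambda=a/(4\varepsilon)$ proves the lemma. ∎

**Theorem 1** *Suppose that a search has load at most $W$, where $W\ge1$, and let*
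$$N=\left\lceil\frac{512}{\eta^2\varepsilon}\ln\frac{3mW}{\delta}\right\rceil. \tag{4}$$
*With probability at least $1-\delta$, both of the following hold for Algorithm 1:*

1) *the output has risk at most $\varepsilon$;*
2) *every proposal which is rejected in Line 5 or returned in Line 6 has risk greater than $(1-\eta)\varepsilon$.*

*Proof:* Put $L=\ln(3mW/\delta)>1$ and $a=\gamma/2=\eta\varepsilon/8$, so that $Na^2\ge8\varepsilon L$. We first show that the samples are accurate on the ideal run. Fix $\ell$.

The generalizations $R$ which are ever current in the ideal run have nested sets $X(R)$, each of probability at most $\theta$. By Lemma 1, except with probability $2e^{-L}$, they all satisfy

$$|\hat r_\ell(R)-r_\ell(R)|<a. \tag{5}$$

Next, let $Q$ be rejected in the ideal run while $R$ is current, and put $q=\min\{p_\ell(Q),\varepsilon\}$. We require that

$$\hat r_\ell(Q)-\hat r_\ell(R)>q-a. \tag{6}$$

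The left side is the frequency of the fixed event $X(Q)\setminus X(R)$, whose probability is at least $q$. If $q=0$, then (6) always holds. Otherwise, the Chernoff bound for the lower tail shows that (6) fails with probability at most

$$e^{-Na^2/(2q)}\le e^{-L\varepsilon/q}\le\frac q\varepsilon\,e^{-L}.$$

The last step uses $e^{-L(z-1)}\le e^{-(z-1)}\le1/z$ with $z=\varepsilon/q\ge1$. Summed over the rejected proposals, these probabilities are at most $We^{-L}$.

Thus (5) and (6) hold for all $\ell$ throughout the ideal run, except with probability $m(2+W)e^{-L}\le\delta$. Assume that they do. Adding them and maximizing over $\ell$, we find that every $Q$ rejected in the ideal run satisfies

$$\hat r(Q)>\min\{r(Q),\varepsilon\}-\gamma. \tag{7}$$

We now show by induction that Algorithm 1 agrees with the ideal run until it returns. If the two have agreed so far, they receive the same proposal $Q$.

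Suppose first that $r(Q)\le\theta$. By (5), $\hat r(Q)<\theta+\gamma$, so $Q$ is accepted or returned. If it is returned, then

$$\varepsilon\ge r(Q)>\hat r(Q)-a>\theta-2\gamma=(1-\eta)\varepsilon.$$

Suppose next that $r(Q)>\theta$. By (7), $\hat r(Q)>\theta-\gamma$, so $Q$ is rejected or returned. In both cases, $r(Q)>\theta>(1-\eta)\varepsilon$. If it is returned, then $\hat r(Q)\le\theta+\gamma=\varepsilon-\gamma$, and (7) forces $r(Q)<\varepsilon$.

This proves the induction step, the second claim, and the first claim for an output of Line 6. An output of Line 7 is current in the ideal run, so its risk is at most $\theta$. ∎

### B. Exact uniform sampling of $\ell$-itemsets

For the uniform adversary, Line 1 can be implemented with the following form of the coverage method [6]. We include its proof for completeness.

**Lemma 2** *After $O(\|D\|+mn)$ expected preprocessing steps, independent uniform samples from $\Omega_\ell$ can be drawn in $O(\ell n)$ expected steps each, for all $\ell\le m$.*

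*Proof:* Let $T=\sum_u\binom{|D_u|}{\ell}$. In one round, choose an index $u$ with probability $\binom{|D_u|}{\ell}/T$, and choose a uniform $\ell$-subset $x$ of $D_u$. Then draw uniform record indices, with replacement, until a record containing $x$ is found. Output $x$ if the index found is $u$, and otherwise start a new round.

An itemset contained in $s$ records is chosen with probability $s/T$, and is then output with probability $1/s$. Hence the output is uniform, and the expected number of rounds is $T/|\Omega_\ell|$. Such an itemset causes $n/s$ draws on average, so a round makes $n|\Omega_\ell|/T$ draws on average. By Wald's identity, the expected total number of draws is $n$.

Perfect hashing [16] gives constant-time membership tests after linear expected preprocessing, so a draw costs $O(\ell)$. An alias table [17], built in $O(n)$ steps for each $\ell$, gives $u$ in constant time. Choosing $x$ takes $O(\ell)$ steps, and every round makes at least one draw. ∎

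## V. ANONYMIZATION ALGORITHM

A *hierarchy* is a rooted tree whose leaves are the items and whose internal nodes have at least two children. We identify a node with the set of items below it. No bound on the depth or the degrees is assumed.

We describe a *cut* by the set $S$ of internal nodes which are split. This set must contain all ancestors of each of its members. The corresponding generalization $R_S$ maps $i$ to the first node outside $S$ on the path from the root to $i$. Larger sets give finer generalizations. We write $r(S)$ for $r(R_S)$.

The publisher's priorities are given by an order $v_1,v_2,\dots$ of the internal nodes, in which parents precede their children. A cut $S'$ is *lexicographically better* than $S$ if the first node on which they differ belongs to $S'$.

For instance, let $w(v)$ be the error of releasing $v$ in place of one of its items, such as the diameter of a region. We assume that $w$ is zero on leaves and does not decrease towards the root. The nodes can then be ordered by non-increasing $w$. The *maximum error* of a cut $S$ is $\max_i w(R_S(i))$.

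### A. Operation

Our algorithm, denoted by $\mathcal T$, is Algorithm 1 with the following search. Start from $S=\emptyset$ and visit the internal nodes once, in the given order. At node $v$, propose $S\cup\{v\}$ if $v$ is the root or its parent is in $S$, and skip $v$ otherwise. The sample size is (4) with

$$W=\min\{|I|,\ m/\varepsilon\}.$$

**Example 1** Take the dataset of [1, Table I]. Its records are {LA}, {LA, Seattle}, two copies of {New York, Boston}, two copies of {LA, Seattle, New York}, and the set of all four cities. Let $k=m=2$ and $\sigma=0.99$, with a uniform adversary. Let the internal nodes be, in order, the root, {LA, Seattle} and {New York, Boston}. The first two splits expose nothing and are accepted. The third exposes two of the six pairs, and is rejected with probability at least $1-\delta$. Only New York and Boston then remain merged.

Evaluating each proposal from scratch would bring back a factor $|I|$ in the running time. We avoid this by noting that a record can stop matching a given item at only one node of the hierarchy.

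**Lemma 3** *Suppose that every proposal of a search is a cut of a given hierarchy, specified by the nodes which it adds to the current cut, and that no node is added by two proposals. Given the samples, all values $\hat r(Q)$ needed by Algorithm 1 can be computed in $O(\|D\|+|I|+m^2nN)$ steps in total.*

*Proof:* For $i\notin D_u$, let $a(u,i)$ be the lowest ancestor of $i$ which meets $D_u$. The block $R_S(i)$ meets $D_u$ exactly when $a(u,i)\notin S$. Therefore

$$D_u\text{ matches }x\text{ under }R_S\iff a(u,i)\notin S\text{ for all }i\in x\setminus D_u. \tag{8}$$

The samples contain $M=Nm(m+1)/2$ occurrences of items, where repeated samples are kept distinct. Number the leaves from left to right, so that every node is an interval. Bucket sorting orders all records, and the list of sampled occurrences, in $O(\|D\|+|I|+M)$ steps.

For each $u$, merge $D_u$ with this list in $O(|D_u|+M)$ steps. This gives the predecessor and the successor in $D_u$ of each sampled item $i\notin D_u$, at least one of which exists. The node $a(u,i)$ is the lower of their lowest common ancestors with $i$. Lowest common ancestors take constant time after linear preprocessing [18]. For each sample $x$ and each $i\in x\setminus D_u$, append $(u,x)$ to a list stored at $a(u,i)$. These lists have total length at most $nM$.

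Keep a bit for each pair $(u,x)$, initially set, which indicates a match. Also keep the number of matches of each sample, the number of exposed samples of each size, and the maximum of the latter numbers. To evaluate a proposal, scan the lists of its new nodes and clear the listed bits. By (8), the bits are then correct. Each changed bit requires a constant-time update of the counters. If the proposal is rejected, undo its changes from a log. Since each list is scanned at most once, the bound follows. ∎

### B. Privacy, utility and running time

We can now state our main result.

**Theorem 2** *For every dataset, adversary, hierarchy and order as above, $\mathcal T$ draws*
$$N=O\left(\frac1{\eta^2\varepsilon}\ln\frac{\min\{|I|,m/\varepsilon\}}\delta\right)$$
*samples of each size. With probability at least $1-\delta$, its output $S$ has the following properties:*

1) *$R_S$ is $\sigma$-$k^m$-anonymous.*
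2) *No cut of risk at most $(1-\eta)\varepsilon$ is lexicographically better than $S$. In particular, $R_S$ is $\eta$-minimal among the cuts.*
3) *If the order is by non-increasing $w$, then no cut of risk at most $(1-\eta)\varepsilon$ has a smaller maximum error than $S$.*

*Given the samples, $\mathcal T$ takes $O(\|D\|+|I|+m^2|D|N)$ steps. For the uniform adversary, the same bound holds in expectation with the sampling included.*

*Proof:* We first bound the load. A node is proposed at most once, and only after all of its proper ancestors have been accepted. Hence the nodes rejected in the ideal run are pairwise disjoint sets of items, and there are at most $|I|$ of them. Splitting $v$ changes only the blocks of the items in $v$, so every newly exposed itemset meets $v$. An $\ell$-itemset meets at most $\ell$ disjoint sets. Therefore

$$\sum_{Q\text{ rejected}}p_\ell(Q)\le\sum_{v\text{ rejected}}\Pr[B_\ell\cap v\ne\emptyset]\le\ell\le m.$$

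The load is thus at most $W=\min\{|I|,m/\varepsilon\}$. Since $m\le W$, the sample size (4) has the stated order. Assume from now on that the conclusions of Theorem 1 hold. The first of them is Property 1.

For Property 2, let $S'$ be lexicographically better than $S$, and let $v_j\in S'\setminus S$ be the first node on which they differ. If $\mathcal T$ halted in Line 6 before visiting $v_j$, then $S\subseteq S'$, and so $r(S')\ge r(S)>(1-\eta)\varepsilon$. Otherwise, $\mathcal T$ visited $v_j$ with current cut $S'\cap\{v_1,\dots,v_{j-1}\}$. This cut contains the parent of $v_j$, if there is one, so $v_j$ was proposed. As $v_j\notin S$, the proposal was rejected. It is a subset of $S'$, and again $r(S')>(1-\eta)\varepsilon$. Minimality follows because every strict superset of $S$ is lexicographically better than $S$.

For Property 3, notice that the first internal node missing from a cut is one of its blocks, and that all other blocks are later nodes or leaves. The maximum error is therefore the weight of the first missing node, or zero if none is missing. A cut with a smaller maximum error than $S$ must contain a longer initial segment of the order. It is then lexicographically better, and Property 2 applies.

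The running time follows from Lemmas 2 and 3. Writing the released dataset takes another $O(\|D\|+|I|)$ steps. ∎

Taking $\eta=1/2$ and $\delta=\varepsilon$ gives (3).

### C. General constraints

The algorithm of [1] also accepts constraints which are not hierarchies, such as the requirement that all blocks be contiguous regions. For this particular constraint, repeatedly merging adjacent regions yields a hierarchy all of whose cuts are allowed. Theorem 2 then applies, with optimality relative to that hierarchy.

For an arbitrary constraint, consider a *chain* $R_0,\dots,R_t\in\mathcal C$ of successive strict refinements, from $\{I\}$ to the partition into singletons. Any complete sequence of allowed merges, read backwards, is a chain. Its blocks form a hierarchy. We represent the chain by this hierarchy, labeling each internal node with the step at which it is split.

**Theorem 3** *Let $\mathcal C$ be any constraint.*

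1) *Given a chain in $\mathcal C$, we can find, with probability at least $1-\delta$, a $\sigma$-$k^m$-anonymous member which is $\eta$-minimal in the chain. This takes $N=O(\eta^{-2}\varepsilon^{-1}\ln(m/\delta))$ samples of each size, and the time bounds of Theorem 2 hold with this $N$.*
2) *Suppose that every $R\in\mathcal C$ has at most $\Delta\ge1$ immediate refinements in $\mathcal C$, and that a procedure for listing them is given. Then we can find, with probability at least $1-\delta$, a $\sigma$-$k^m$-anonymous generalization which is $\eta$-minimal in all of $\mathcal C$. This takes $O(\eta^{-2}\varepsilon^{-1}\ln(\Delta|I|/\delta))$ samples of each size and at most $\Delta|I|$ evaluations of $\hat r$.*

*Proof:* For the first part, propose $R_1,R_2,\dots$ until one is rejected or the chain ends. The load is at most 1, so Theorem 1 applies with $W=1$. On its success event, the output is anonymous. Moreover, either the output is $R_t$, or the output or its successor has risk greater than $(1-\eta)\varepsilon$. Minimality follows by monotonicity. Lemmas 2 and 3 give the running time.

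For the second part, propose the immediate refinements of the current generalization in turn, for example by increasing value of any error function. Move to the first one accepted, and end if all are rejected. Each acceptance increases the number of blocks, so there are at most $\Delta|I|$ proposals. Apply Theorem 1 with $W=\Delta|I|$. The output is anonymous, and either it or each of its immediate refinements has risk greater than $(1-\eta)\varepsilon$. Every strict refinement in $\mathcal C$ equals or refines an immediate one, which proves minimality. ∎

### D. Comparison to bottom-up anonymization

Apart from reading the input, (3) saves a factor $|I|/\varepsilon$ over (1), up to the replacement of $\ln(1/\varepsilon)$ by $\ln(m/\varepsilon)$. It also needs no assumption on the uniqueness of itemsets. On the other hand, the lists of Lemma 3 may use memory of the same order as the running time, and we have not optimized the constant in (4).

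A sharper analysis of the algorithm of [1] cannot make its number of samples independent of $|I|$. To see this, consider the following instance $G_t$, where $t\ge1$ and $|I|\ge 2t+m$.

- The items are $a_1,b_1,\dots,a_t,b_t$, together with further items $c_1,c_2,\dots$.
- The root $\rho$ has as children the pairs $e_j=\{a_j,b_j\}$ and the further items.
- The dataset consists of the record $I$ and $k-1$ copies of $I\setminus\{a_1,\dots,a_t\}$.

Every itemset occurs in this dataset, and

$$x\in X(R_S)\iff a_j\in x\text{ and }e_j\in S\text{ for some }j. \tag{9}$$

Take $m=1$, $t=\lfloor(|I|-1)/2\rfloor$ and the uniform adversary. By (9), an anonymous cut leaves at least $t-\varepsilon|I|$ pairs unsplit. The algorithm of [1] starts from singletons and merges one pair per exposed sample. For $\varepsilon\le1/4$, it therefore draws $\Omega(|I|)$ samples on every successful run.

## VI. LOWER BOUNDS

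In this section, an algorithm knows the dataset and the hierarchy, and it has unlimited computing power. It learns about the adversary only through at most $N$ samples of each $B_\ell$. We may assume that it receives exactly $N$ of each in advance.

### A. Optimality of the sample size

The bound of Theorem 2 cannot be improved even if we only ask for minimality.

**Theorem 4** *Let $k\ge2$, $|I|\ge3m$, $\varepsilon\le1/4$, $\delta\le1/8$ and $0<\eta\le1$. There are a dataset and a hierarchy with the following property. Any algorithm which, for every adversary, returns a $\sigma$-$k^m$-anonymous and $\eta$-minimal cut with probability at least $1-\delta$ needs*
$$N\ge\frac1{24\,\eta^2\varepsilon}\ln\frac{\min\{|I|,m/\varepsilon\}}\delta .$$

*Proof:* Put $W=\min\{|I|,m/\varepsilon\}$ and

$$h=\min\left\{\left\lfloor\frac{|I|}{3m}\right\rfloor,\left\lfloor\frac1{4\varepsilon}\right\rfloor\right\}\ge1,\qquad t=mh.$$

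Then $t\ge W/8$ and $|I|\ge2t+m$. Use the instance $G_t$, and divide the indices $1,\dots,t$ into $m$ groups of size $h$.

For $\ell<m$, let $B_\ell=\{c_1,\dots,c_\ell\}$. The itemset $B_m$ takes one item from each group, independently. Group $g$ contributes $a_j$ with probability $\pi_j$ for each of its indices $j$, and it contributes $c_g$ otherwise. We consider $t+1$ adversaries. Under $P_0$, all $\pi_j$ equal $(1+\eta)\varepsilon$. Under $P_j$, the single value $\pi_j$ is lowered to $(1-\eta)\varepsilon$. In every case, $c_g$ has probability at least $1/2$.

By (9), splitting a pair with $\pi_j=(1+\eta)\varepsilon$ violates anonymity. The cut $\{\rho\}$ has risk zero, and under $P_j$ the cut $\{\rho,e_j\}$ has risk $(1-\eta)\varepsilon$. Hence the only correct output is $\{\rho\}$ under $P_0$, and $\{\rho,e_j\}$ under $P_j$. For some $j$, the output $\{\rho,e_j\}$ therefore has probability $\beta_0\le\delta/t$ under $P_0$. Under $P_j$, it has probability $\beta_1\ge7/8$.

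The two distributions of $B_m$ differ in one group only. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in that group, we obtain

$$\mathrm{KL}(P_j\|P_0)\le\frac{(2\eta\varepsilon)^2}{\varepsilon}+\frac{(2\eta\varepsilon)^2}{1/2}\le6\eta^2\varepsilon.$$

Samples of the other sizes carry no information. The data processing inequality, applied to the event that the output is $\{\rho,e_j\}$, gives

$$6N\eta^2\varepsilon\ \ge\ \beta_1\ln\frac1{\beta_0}-\ln2\ \ge\ \frac78\ln\frac t\delta-\ln2\ \ge\ \frac12\ln\frac t\delta,$$

where the last step uses $t/\delta\ge8$. Finally, $W/\delta\le8t/\delta\le(t/\delta)^2$, which proves the theorem. ∎

### B. Additive error functions

Theorem 2 optimizes the maximum error, whereas the experiments of [1] measure an average error. An analogue of Theorem 2 for all errors which add up over items is impossible. Let $\mathrm{err}(S)$ be the number of items $i$ with $R_S(i)\ne\{i\}$.

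**Theorem 5** *Let $m=1$, $\varepsilon\le1/2$, $\alpha\ge1$, $t=\lfloor(|I|-1)/2\rfloor$ and $s=\lfloor t/(16\alpha)\rfloor\ge1$. Suppose that on $G_t$, for every adversary, an algorithm returns with probability at least $1/2$ a $\sigma$-$k^m$-anonymous cut whose error is at most $\alpha$ times the least error of a cut of risk zero. Then $N>s/4$.*

*Proof:* Choose a uniformly random $s$-subset $J$ of $\{1,\dots,t\}$, and let $B_1$ be uniform on the itemsets $\{a_j\}$ with $j\in J$. Splitting every internal node except the pairs indexed by $J$ gives risk zero and error $2s$.

Let $U$ be the set of indices of the pairs which the algorithm leaves unsplit. Its error is at least $2|U|$, and its risk is $|J\setminus U|/s$. Success therefore requires $|U|\le\alpha s$ and $|U\cap J|\ge s/2$. If $N\le s/4$, then at least $s/4$ members of $U\cap J$ must be absent from the samples.

Condition on the samples and on the coins of the algorithm, which fixes $U$. The set $J$ is now uniform among the $s$-sets containing the sampled indices. Hence every other index lies in $J$ with probability at most $s/t$. If $|U|\le\alpha s$, the expected number of unsampled members of $U\cap J$ is at most $\alpha s^2/t\le s/16$. By Markov's inequality, the success probability, averaged over $J$, is at most $1/4$. This is a contradiction. ∎

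## VII. CONCLUSION

We showed that a cut of a given hierarchy can be made $\sigma$-$k^m$-anonymous with a number of samples which is bounded independently of the number of items. Up to a slack in $\sigma$, the cut is minimal and has the least maximum error. For the uniform adversary, this removes a factor $|I|/(1-\sigma)$ from the bound of Acs et al., up to a logarithm of $m$ and the time to read the input. For adversaries known only through samples, the number of samples per itemset size is optimal in the range of Theorem 4.

Our lower bounds concern samples, and they leave open the optimal running time for the uniform adversary. It also remains open whether Theorem 2 can be achieved with memory linear in the size of the input and the samples.
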